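# Learning Facts Among Junk: Optimal Scaling Laws with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models learn facts from corpora in which much of the content never recurs. Existing scaling laws for memorization bound the size of the final model, but let the learner know, or count for free, which facts are frequent. We instead bound the memory used during training and allow an arbitrary training algorithm. For every frequency distribution, we give nearly matching necessary and sufficient conditions for recalling a fact. For Zipf facts with exponent $a>1$, mixed with a constant fraction of junk, the optimal excess risk with $S$ bits and one pass over $N$ examples is, up to constant factors,
$$S^{-(a-1)}+N^{-\frac{a-1}{a}}+(NS)^{-\frac{a-1}{2a}}.$$
The first two terms form the known additive law, and the third shows that no learner attains it. We also determine how knowledge capacity depends on junk and exposures, and how often data can be reused without loss.

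## 1 Introduction

The loss of a language model is commonly fitted by an irreducible term plus two power laws, one in model size and one in data size [Hof+22]. A standard explanation treats learning as the memorization of facts whose frequencies decay like $k^{-a}$. A model of size $S$ holds about $S$ facts, and $N$ examples reveal about $N^{1/a}$ of them. This gives the additive law $S^{1-a}+N^{-(a-1)/a}$ [Hut21, MLGT23, CDB24].

That argument assumes that the learner can tell which facts deserve storage. During training, however, the memory that stores the facts must also discover which items recur, and experiments suggest that this is costly. Allen-Zhu and Li [AL24] report that when $7/8$ of the data is junk, the capacity for facts seen 100 times drops by a factor of 20. The loss shrinks when facts are seen more often, when the junk is repetitive, or when a tag distinguishes it from useful data. To our knowledge, it has remained open when such a loss is unavoidable and how it affects scaling laws. We therefore ask:

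<p align="center"><i>Which facts can a learner with bounded memory extract from a corpus containing junk, and what is the best scaling law it can achieve?</i></p>

### 1.1 Our Contributions

We consider all learners that keep $S$ bits between examples and make $P$ passes over $N$ examples.

- **A criterion for recall.** Learning a fact of frequency $q$ requires exposures, storage, and a third condition, $PNSq^2\gtrsim T(q)$. Here $T(q)$ is the total mass of junk and of rarer facts. We give an algorithm and a lower bound that agree on this condition up to a universal constant (Theorems 1 and 2).
- **Knowledge capacity.** Suppose $K$ facts with $b$-bit answers are each seen $E$ times per pass, and a fraction $\beta$ of the data is junk. Outside a polylogarithmic range of small $E$ or $S$, the memory needed is of order $K\big(b+\frac{\beta}{(1-\beta)PE}\big)$ (Corollary 1).
- **The optimal Zipf law.** We determine the optimal risk, without logarithmic losses, as a function of memory, training length, dataset size and junk fraction (Theorem 3). Any fixed amount of junk lowers the compute exponent from $\frac{a-1}{a+1}$ to $\frac{a-1}{2a}$.

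### 1.2 Related Work

**Scaling laws and factual recall.** The Zipf model is due to Hutter [Hut21], and was extended to limited model size in [MLGT23, CDB24]. Gu et al. [GLLZ25] explain data-mixing effects by the optimal allocation of capacity with unlimited data. Terms coupling model size and training time are known for particular algorithms, such as SGD on random features [PPXP24]. Vural et al. [VBSW26] find a multiplicative trade-off between sample size, embedding dimension and context length for three gradient steps on a transformer. Their lower bound concerns estimators that see noisy moments of each context. Ours restricts only the memory.

**Streaming lower bounds.** Memory–sample trade-offs are known for parities [Raz16] and for several natural learning problems [BBS22]. The closest work concerns the *needle problem* [AMOP08]: detect one item of frequency $q$ in a uniform stream over a domain so large that other items do not repeat. Improving on [LZ23], Braverman et al. [BGL+24] proved that this requires $PNSq^2\gtrsim1$, and gave a matching one-pass algorithm for most $q$.

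Theorem 2(b) is the recall analogue of their bound. Our proof uses their information measure, together with a planting argument from multiparty disjointness [Gro09, KPW21]. We go further in two ways. Our lower bound allows an arbitrary background whose items may repeat many times, as happens when data is resampled. Our algorithm recovers all frequent facts at once from such a background, using $O(b)$ bits of storage per fact. For comparison, CountSketch [CCF02] gives the Zipf upper bound up to logarithms on fresh data, but its guarantee deteriorates when junk repeats.

## 2 Problem Setting

**Notation.** We write $\log$ for $\log_2$ and measure information in nats. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors only. We write $\mathrm{kl}(u\|v)$ for the divergence between Bernoulli laws.

**Problem setup.** An example is a pair $z=(x,y)$ of a key $x\in[0,1)$ and an answer $y\in[A]$, where $A\ge2$. Let $b=\lceil\log A\rceil$, and let $\omega$ be the uniform law on examples. A *corpus* is a sequence of frequencies $p_1,p_2,\ldots\ge0$ with sum $\alpha\le1$. Its junk fraction is $\beta=1-\alpha$.

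- *Facts* $z_i=(x_i,y_i)$ are drawn once, independently, from $\omega$.
- *The stream* $X_1,\dots,X_N$ is drawn i.i.d. from $\mu=\sum_ip_i\delta_{z_i}+\beta\omega$.

The *source* of an example is the index of its fact, or "junk". Sources are hidden from the learner. Define
$$k(q)=\#\{i:p_i\ge q\},\qquad T(q)=\beta+\sum_{i:\,p_i<q}p_i .$$

**Training algorithm.** A learner reads the stream $P$ times in the same order and keeps a state in $\{0,1\}^S$, where $S\ge1$. Each update is any measurable function of the state, the current example, the time and an independent random seed. This covers finite-precision gradient training of any architecture, with $S$ counting the weights, optimizer state and gradient accumulators.

**Prediction and risk.** Given a key, the learner uses its final state and seed to return an answer or to abstain. The *recall* $r_i$ is the probability that it returns $y_i$ on $x_i$. The *excess risk* is
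$$R=\sum_ip_i(1-r_i).$$
For a learner that always answers, $R$ is its test error minus the irreducible error $\beta(1-1/A)$.

## 3 Main Results

We first give sufficient conditions for recall, and then the corresponding lower bounds. Section 5 outlines the arguments, and the appendices contain the full proofs.

### 3.1 Learnability Statement

**Theorem 1.** *There is a universal constant $C$ with the following property. For all $A,N,P$, all $q\in(0,1]$ and all $S\ge C\log^3(2N)$, there is a learner such that, on every corpus satisfying*
$$\underbrace{Nq\ge C\log^2(2Pb)}_{\text{Exposure}},\qquad \underbrace{S\ge Cb\,\big(1+k(q/2)\big)}_{\text{Storage}},\qquad \underbrace{PNSq^2\ge C\,T(q)}_{\text{Screening}},\tag{1}$$
*every fact with $p_i\ge q$ has recall at least $0.9$. Moreover, each fact, whatever its frequency, receives a wrong answer with probability at most $0.1$.*

The conditions play different roles.

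1. *Exposure* ensures that the fact occurs in the stream.
2. *Storage* leaves room for the answers of the frequent facts.
3. *Screening* pays for telling those facts apart from everything rarer. It depends on the resources only through $PNS$, the analogue of training compute.

### 3.2 Lower Bound

Let $p^{j\to i}$ denote the corpus obtained by deleting fact $j$ and adding its frequency to that of fact $i$.

**Theorem 2.** *Fix a corpus $p$, a fact $i$ and any learner, which may depend on $p$. Put $q=p_i$ and $\Delta=PSq(1+Nq)$.*

*(a) We have $r_i\le1/A+Nq$, and at most $6S/b$ facts have recall at least $3/4$.*

*(b) If $\beta>0$, then $\sqrt{r_i}\le A^{-1/2}+\sqrt{\Delta/\beta}$.*

*(c) Let $D\not\ni i$ be a set of facts of frequency at most $q$, and suppose $T_D=\beta+\sum_{j\in D}p_j>0$. Then*
$$\sqrt{r_i}\le A^{-1/2}+2\sqrt{\Delta/T_D}$$
*holds on at least one of the corpora $p^{j\to i}$ with $j\in D$, or else $\beta>0$ and it holds on $p$.*

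To compare the theorems, take $D=\{j:p_j<q\}$. A learner that recalls fact $i$ with probability $3/4$ on $p$ and on these neighboring corpora needs $Nq\ge1/4$, and hence $PNSq^2\gtrsim T(q)$. Passing to a neighbor preserves (1), so the learner of Theorem 1 succeeds on all of them.

In this local minimax sense, the screening condition is sharp for every corpus. When junk is a constant fraction of $T(q)$, part (b) shows that it is sharp on $p$ itself. The remaining gaps are the factor $\log^2(2Pb)$ in the exposure condition, the use of $q/2$ in the storage condition, and the requirement $S\ge C\log^3(2N)$.

## 4 Implications

### 4.1 Knowledge Capacity

The *flat corpus* has $K$ facts of frequency $\alpha/K$. Each is seen $E=\alpha N/K$ times per pass on average.

**Corollary 1.** *Let $E\ge C\log^2(2Pb)$. The least memory $S^\star$ that gives every fact recall $0.9$ satisfies*
$$K\Big(b+\frac{\beta}{\alpha PE}\Big)\ \lesssim\ S^\star\ \lesssim\ K\Big(b+\frac{\beta}{\alpha PE}\Big)+\log^3(2N).$$
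*If the junk is tagged, or is replaced by at most $K$ repeated items, then $O(Kb+\log^3(2N))$ bits suffice.*

Apart from the additive term, the knowledge stored per bit of memory is thus of order $\min\{1,\alpha bPE/\beta\}$. Junk reduces capacity, while exposures, repetitiveness and tags restore it, as observed in [AL24]. The loss is unavoidable only when $\alpha bPE\lesssim\beta$. Since $\alpha E/\beta\approx14$ in their experiment, our bound does not account for the size of the loss they measured.

A simple gradient method has the optimal one-pass dependence on junk and exposures. Let $e(x)\in\{\pm1\}^d$ encode the first $d$ binary digits of $x$. Consider the linear associative memory with logits $We(x)$, where $W\in\mathbb R^{A\times d}$, and argmax decoding.

**Proposition 1.** *There is a universal $C$ such that, on the flat corpus with $E\ge C$ and $d\ge CK\big(1+\frac{\beta}{\alpha E}\big)\ln A$, one full-batch gradient step on the cross-entropy loss from $W=0$ gives every fact recall $0.9$.*

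The step can be computed in one pass with $O(Ad\log(2N))$ bits. For fixed $A$, it is therefore optimal up to one logarithm.

### 4.2 Zipf Scaling Laws

We now take $P=1$ and model data reuse by resampling. A dataset of $n$ examples is drawn from $\mu$, and the stream consists of $N$ uniform draws from it with replacement. The learner sees the examples but not their indices. The case $n=\infty$ means fresh data.

**Theorem 3.** *Let $p_k=\alpha k^{-a}/\zeta(a)$ with $a>1$ and $\alpha\in(0,1]$. Define*
$$K_\star=\min\Big\{S,\ \big(\alpha\min\{N,n\}\big)^{1/a},\ \big(\alpha^2NS/\beta\big)^{1/(2a)}\Big\},$$
*omitting the last term if $\beta=0$. Every learner has $R\gtrsim\alpha\max\{1,K_\star\}^{1-a}$. If $S\ge\log^6(2N)$, some learner has $R\lesssim\alpha\max\{1,K_\star\}^{1-a}$. The constants depend only on $a$ and $A$.*

For fixed $\beta\in(0,1)$ and $n=\infty$, this is the law in the abstract. Optimizing $K_\star$ gives the following consequences.

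**Corollary 2.** *Fix $\beta\in(0,1)$, and let $\Gamma=NS$ be the compute budget.*

- *The optimal risk is of order $\Gamma^{-(a-1)/(2a)}$. Without junk it is of order $\Gamma^{-(a-1)/(a+1)}$.*
- *The optimal order is attainable exactly when $\Gamma^{1/(2a)}\lesssim S\lesssim\Gamma^{1/2}$ and $n\gtrsim\Gamma^{1/2}$.*
- *If a family of learners has $R\lesssim S^{-u}+N^{-v}$ for all $S,N$, with $u,v>0$, then $\frac1u+\frac1v\ge\frac{2a}{a-1}$.*

The additive law has $\frac1u+\frac1v=\frac{a+1}{a-1}$, so it is unattainable for every $a>1$. The second item shows that a polynomially wide range of model sizes is compute-optimal. Within that range, data can be reused for up to order $\sqrt{N/S}$ epochs at the cost of a constant factor.

## 5 Proof Overview

**The screening cost.** The following heuristic explains the third condition in (1). Hash the keys into about $T(q)/q$ buckets, so that a fact of frequency $q$ dominates its bucket. Testing a bucket means watching it for about $1/q$ steps. This uses $T(q)/q^2$ bit-steps in total, and the learner has $PNS$ of them.

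**The algorithm.** A constant-length test lets too many buckets through. We therefore split each surviving bucket and test its halves for longer. The number of false survivors falls geometrically, so the first test dominates the cost. Answers are stored without their keys. The construction combines staged counting, as in the needle algorithms of [BGL+24], with dyadic search for heavy hitters [CM05].

**The lower bound.** Remove the target fact, draw an item from the remaining distribution, and plant extra copies of it at rate $q$. The divergence between the two final states is bounded by the information that the learner carries from one planting opportunity to the next. At any position, the total information carried about earlier examples is at most $PS$ bits. Two given positions are both opportunities with probability $O(q^2)$, which yields the term $PNSq^2$. When this term is small compared with $T(q)$, the target is treated like a typical rare item, and few of those can be stored.

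## 6 Conclusion

When memory is bounded throughout training, finding the facts worth storing has a cost of its own. It is governed by the product of memory and training length, and it changes the optimal scaling law at any fixed junk fraction. We do not know whether multi-step SGD attains Theorem 3. Epochs that are independently reshuffled without replacement also lie outside our lower bound.

## A Preliminaries

We use the joint convexity of KL divergence, data processing, Chernoff bounds, and the elementary inequalities
$$(\sqrt u-\sqrt v)^2\le\mathrm{kl}(u\|v),\qquad \mathrm{kl}(3/4\,\|\,1/A)\ge b/8.\tag{2}$$
In all lower bounds we assume that the learner never abstains. Replacing abstention by a fixed answer cannot decrease recall.

**Lemma 1.** *For every such learner, with or without resampling, $\sum_j\mathrm{kl}(r_j\|1/A)\le S\ln2$.*

*Proof.* Let $M$ be the final state, and let $U$ consist of the seed and the keys of all facts. Given $U$, the answers are independent. Hence $\sum_jI(y_j;M\mid U)\le H(M)\le S\ln2$.

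The $j$th term is the divergence between the law of $(y_j,M,U)$ and the law in which $y_j$ is redrawn independently. Fact $j$ is answered correctly with probability $r_j$ under the first law and $1/A$ under the second. Data processing gives the claim. ∎

## B Proof of Theorem 1

We choose large universal constants in the order $m$ (an integer), $C_0$, $C$.

### B.1 The learner

**Parameters.** Put
$$F=\Big\lfloor\frac{S}{C_0b}\Big\rfloor,\qquad \Lambda=\min\Big\{1,\frac{PNSq^2}{C}\Big\}+qF.$$
By (1),
$$F\ge1+k(q/2),\qquad \beta+\sum_j\min\{p_j,q\}\le\Lambda.\tag{3}$$
Define:

- $B$, the least power of two with $B\ge100\Lambda/q$;
- $L$, the largest integer with $B2^{-L}\ge F$;
- $G\ge1$, the least power of two with $B/G\le bF$, so that $G\le B$;
- $G'=\lceil G/P\rceil$ and $\tau=\lceil1/q\rceil$.

The learner keeps an initially empty table whose size is the least power of two above $700F$. From disjoint sets of binary digits of a key $x$, it computes a *position* $u(x)\in[0,1)$ and a table *address* $h(x)$. These are uniform and independent, also across distinct facts and junk examples.

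**Schedule.** Divide $[0,1)$ into $G$ equal *strips*, numbered from $0$. A *level-$l$ cell* is a dyadic interval of length $2^{-l}/B$, so each cell lies in one strip.

Strip $g$ is processed in pass $1+\lfloor g/G'\rfloor$, starting after step $(g\bmod G')\tau$. It receives consecutive windows $l=0,\dots,L$ of lengths $w_l=m(l+1)\tau$. A level-$l$ cell *passes* if at least $0.8qw_l$ examples in the $l$th window of its strip have their position in it. This is defined for every cell, whether or not the learner monitors it.

**Updates.** The learner keeps counters, capped at the passing threshold, only for *active* cells.

1. All level-$0$ cells of a strip are active.
2. At the end of window $l<L$, suppose that at most
$$Q_l=1+300(l+1)^22^{-l}B/G$$
active cells of the strip have passed. Then their halves become active at level $l+1$. Otherwise the strip is abandoned.
3. When an example $(x,y)$ brings an active level-$L$ counter to its threshold, $y$ is written at address $h(x)$.

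On query $x$, the learner returns the entry at $h(x)$, and abstains if it is empty.

### B.2 Time and memory

We have $B\le200\Lambda/q$ and $bF\ge S/(2C_0)$. It follows that
$$G'\le401+800C_0Nq/C,\qquad 2^L\le B/F\le\min\{bPG',\,400N\}.$$
In particular, $(L+1)^2\le2\log^2(2Pb)+4G'$. Each pass needs at most $(G'+m(L+1)^2)\tau$ steps. Since $\tau\le2/q$, the exposure condition makes this at most $N$ when $C$ is large.

A strip in window $0$ needs $O(B/G)$ bits. In window $l\ge1$, it stores a subset of at most $Q=Q_{l-1}$ parent cells out of at most $4^lQ$. By the binomial theorem, the number of such subsets is at most
$$4^{lQ}(1+4^{-l})^{4^lQ}\le(e4^l)^Q.$$
The subset and the counters of its halves therefore take $O(lQ)$ bits.

At any time, at most $m(l+1)$ strips are in window $l$, and the clock determines which. Including the table, the memory is
$$O\Big(bF+\frac BG+\sum_{l=1}^Ll^2Q_{l-1}\Big)=O(bF+L^3)=O\big(S/C_0+\log^3(2N)\big).$$
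This is at most $S$ when $C_0$ and $C$ are large.

### B.3 Correctness

Fix a fact $i$ and condition on $u(x_i)$. The arrival rate of a cell $I$ is
$$\lambda(I)=\beta|I|+\sum_{j:\,u(x_j)\in I}p_j.$$
Since $qw_l\ge m(l+1)$, Chernoff bounds allow us to fix $m$ so that the following holds given all positions of facts. A level-$l$ cell with $\lambda\le0.61q$ passes with probability at most $4^{-l}/100$, and one with $\lambda\ge q$ fails with probability at most $4^{-l}/100$.

**Other cells rarely pass.** Let $I$ be a level-$l$ cell not containing $u(x_i)$. By (3), it contains a fact of frequency at least $q/2$ with probability at most $F|I|\le4^{-l}$. Also, $\beta|I|\le q/100$.

Let $Y$ be the total frequency of the facts in $I$ that are rarer than $q/2$. If $Y\ge0.6q$, then the sum of $p_jp_{j'}$ over ordered pairs of distinct such facts is at least $Y(Y-q/2)\ge0.06q^2$. The expectation of this sum is at most $(\Lambda|I|)^2\le10^{-4}4^{-l}q^2$. Thus $\mathbb P(Y\ge0.6q)\le4^{-l}$.

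Outside these two events, $\lambda(I)\le0.61q$. Hence
$$\mathbb P(I\text{ passes})\le3\cdot4^{-l}.\tag{4}$$

**Wrong answers are rare.** By (4), the expected number of writes is at most $1+3B2^{-L}\le7F$. Which examples are written does not depend on addresses. So a source other than $i$ writes at $h(x_i)$ with probability at most $0.01$. Outside this event, the learner returns $y_i$ or abstains.

**Frequent facts are written.** Let $p_i\ge q$. There are three ways in which $y_i$ can fail to be written.

- Its strip is abandoned. By (4) and Markov's inequality, this has probability at most $\sum_l\frac1{100(l+1)^2}<0.02$.
- A cell containing $u(x_i)$ fails. This has probability at most $\sum_l4^{-l}/100<0.02$.
- The example that completes the count in its level-$L$ cell $I$ has another source. Given the positions of facts and the arrival times in $I$, sources are drawn in proportion to their rates. By (3), the probability is at most
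$$\mathbb E\min\Big\{1,\frac{\lambda(I)-p_i}{q}\Big\}\le\frac{\Lambda|I|}{q}\le0.01.$$

Altogether $r_i\ge0.94$. ∎

All the failure events above depend only on the key digits used and on the sources of the examples. They do not depend on the answers.

## C Proof of Theorem 2

### C.1 Planting an item in an arbitrary background

For a distribution $\nu$ on examples, write $\nu_z=(1-q)\nu+q\delta_z$. Let $\mathcal L(\nu)$ be the law of the final state on an i.i.d. stream from $\nu$.

**Lemma 2.** *For every deterministic learner, every $\nu$ and every $q\le1/2$,*
$$\mathbb E_{z\sim\nu}\,\mathrm{KL}\big(\mathcal L(\nu)\,\|\,\mathcal L(\nu_z)\big)\le PSq(1+Nq).$$

*Proof.* All information quantities refer to a stream from $\nu$. Let $M_{e,t}$ be the state in pass $e$ after $t$ examples, and write $M_{\le e,t}=(M_{1,t},\dots,M_{e,t})$.

**Step 1: the information budget.** This step follows [BGL+24]. For $1\le s\le t\le N$, put
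$$J_{s,t}=I(X_s;\,M_{\le P,s-1},M_{\le P,t}).$$
We claim that for every $t$,
$$\sum_{s\le t}J_{s,t}\le PS\ln2.\tag{5}$$

List the states entering and leaving the interval $[s,t]$ in time order:
$$M_{1,s-1},\ M_{1,t},\ M_{2,s-1},\ M_{2,t},\ \dots$$
Fixing a prefix of this list imposes one condition on the examples inside the interval and a separate condition on those outside. The two groups therefore remain independent given the prefix.

Each entering state is a function of the preceding prefix and the outside examples. It thus contributes nothing to the chain rule, and
$$J_{s,t}=\sum_{e=1}^PI(X_s;M_{e,t}\mid M_{\le e,s-1},M_{<e,t}).$$

Fix $e$ and $t$, and let $\eta_s=H(M_{e,t}\mid M_{\le e,s},M_{<e,t})$ for $0\le s\le t$. The pair $(X_s,M_{\le e,s-1})$ determines $M_{\le e,s}$. Given $(M_{\le e,s},M_{<e,t})$, this pair is a function of the examples outside $[s+1,t]$, whereas $M_{e,t}$ is a function of those inside. By the conditional independence above,
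$$H(M_{e,t}\mid X_s,M_{\le e,s-1},M_{<e,t})=\eta_s.$$
For $s=t$, both sides are zero. The $e$th summand of $J_{s,t}$ is therefore $\eta_{s-1}-\eta_s$. Summing over $s$ gives $\eta_0\le S\ln2$, and summing over $e$ proves (5).

**Step 2: planting.** Mark each position independently with probability $2q$. To obtain a stream from $\nu_z$, start with a stream from $\nu$ and replace each marked example by $z$ with probability $1/2$.

Fix the marks, and cut the stream just before each one. Let $\Pi$ record the states at all segment boundaries in all passes, including the final state. The event $\{\Pi=\pi\}$ is an intersection of one condition per segment. Each condition says that the segment maps the recorded entering states to the recorded leaving states. So the probability of $\pi$ is a product over segments, with or without planting.

Take $\pi$ of positive probability under $\nu$, and a segment $[s,t]$ that starts at a mark. Let $\rho_s(z,\pi)$ be the probability of the segment's condition when $X_s=z$, divided by its probability when $X_s\sim\nu$. By Bayes' rule, $\rho_s(\cdot,\pi)$ is the density, with respect to $\nu$, of $X_s$ given $\Pi=\pi$. It depends only on the states at the two ends of the segment. With $z\sim\nu$ independent of $\Pi$, we get
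$$\mathbb E_z\rho_s=1,\qquad \mathbb E_\Pi\mathbb E_z[\rho_s\ln\rho_s]=J_{s,t}.$$

Planting multiplies the segment's factor by $(1+\rho_s)/2$. The divergence between the unplanted and planted laws of $\Pi$ is thus
$$\sum_{s\text{ marked}}\mathbb E_\Pi\Big[-\ln\frac{1+\rho_s(z,\Pi)}2\Big].$$
For $\rho\ge0$,
$$-\ln\frac{1+\rho}2+\frac{\rho-1}2\le\frac14(\rho\ln\rho-\rho+1).$$
Indeed, both sides and their derivatives vanish at $1$, and the second derivatives satisfy $(1+\rho)^{-2}\le(4\rho)^{-1}$. After averaging over $z$, the segment contributes at most $J_{s,t}/4$.

**Step 3: averaging over the marks.** The interval $[s,t]$ is a segment starting at a mark with probability at most $4q^2$ if $t<N$, and at most $2q$ if $t=N$. Convexity, data processing and (5) bound the expectation in the lemma by
$$\tfrac14(4q^2N+2q)PS\ln2\le PSq(1+Nq).\qquad∎$$

### C.2 From planting to recall

**Part (a).** Fact $i$ occurs in the stream with probability at most $Nq$. If it does not occur, the learner is correct with probability $1/A$. The counting statement follows from Lemma 1 and (2).

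**Parts (b) and (c).** If $q>1/2$, then $\Delta>1/2>\max\{\beta,T_D\}$ and both bounds are trivial. Otherwise let
$$\nu=\frac{\mu-q\delta_{z_i}}{1-q},$$
the example distribution of the corpus with fact $i$ removed.

Draw $z\sim\nu$. Denote its source by $j$, using $j=0$ for junk and setting $p_0=\beta$. Given source $j$, let $u_j$ be the probability of answering $z$ correctly after training on $\nu$. Let $v_j$ be the same probability after training on $\nu_z$.

- If $j=0$, then $z$ is a fresh draw from $\omega$. Hence $u_0=1/A$, and $v_0$ is the recall of fact $i$ on $p$.
- If $j\ne0$, then $u_j$ is the recall of fact $j$ on the corpus without $i$, and $v_j$ is the recall of fact $i$ on $p^{j\to i}$.

Apply Lemma 2 conditionally on the seed and the facts. Source $j$ has probability $p_j/(1-q)\ge p_j$. Data processing, convexity and (2) give
$$\sum_{j\ne i}p_j(\sqrt{v_j}-\sqrt{u_j})^2\le\Delta.\tag{6}$$
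The term $j=0$ proves (b).

For (c), Lemma 1 applied to the corpus without $i$ gives
$$\sum_{j\in D\cup\{0\}}p_j(\sqrt{u_j}-A^{-1/2})^2\le qS\ln2\le\Delta.$$
Combining this with (6) by the triangle inequality,
$$\sum_{j\in D\cup\{0\}}p_j(\sqrt{v_j}-A^{-1/2})^2\le4\Delta.$$
The weights sum to $T_D$, so some $j$ with $p_j>0$ satisfies the claimed bound. ∎

## D Proof of Theorem 3

Constants in this section depend on $a$ and $A$. We use $\sum_{k>x}p_k\asymp\alpha\max\{1,x\}^{1-a}$.

When $n<\infty$, condition on the sources of the dataset entries. The stream then comes from an *empirical corpus* without junk. In it, each junk entry is a fact of frequency $1/n$, and fact $k$ has frequency $c_k/n$, where $c_k$ is its number of copies. Theorems 1 and 2 apply to this corpus.

### D.1 Lower bound

We distinguish which term attains the minimum in $K_\star$.

**First term.** By Lemma 1 and (2), at most $6S$ facts have recall at least $3/4$. Hence $R\ge\frac14\sum_{k>6S}p_k$.

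**Second term.** Fact $k$ occurs in the stream with probability at most $\min\{N,n\}p_k$. Thus $r_k\le3/4$ for all $k\ge4^{1/a}K_\star$.

**Third term.** Put $q_\star=\alpha K_\star^{-a}$. Then $NSq_\star^2=\beta$ and $Nq_\star\ge1$. Fix a small constant $\varepsilon\le1/4$ and any $k\ge\varepsilon^{-1/a}K_\star$, so that $p_k\le\varepsilon q_\star$. If $n=\infty$, Theorem 2(b) applies with $\Delta/\beta\le2\varepsilon$ and gives $r_k\le3/4$.

If $n<\infty$, let $c_0$ be the number of junk entries, and let $\hat r_k$ be the recall given the sources. We claim that
$$\sqrt{\hat r_k}\le A^{-1/2}+2\sqrt{\frac{Sc_k(1+Nc_k/n)}{c_0+1}}.\tag{7}$$

- If $c_k=0$, then $\hat r_k=1/A$.
- If $c_k=1$, then fact $k$ and the $c_0$ junk entries have equal recall by symmetry, and Lemma 1 gives (7).
- If $c_k\ge2$, replace one copy of fact $k$ by a new singleton. Apply Theorem 2(c) to this corpus, with $D$ consisting of that singleton and the $c_0$ junk entries. Merging any member of $D$ into fact $k$ returns the original empirical corpus up to relabeling, so (7) follows.

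We have $\mathbb Ec_k\le\varepsilon nq_\star$ and $\mathbb E(c_0+1)^{-1}\le(n\beta)^{-1}$. With probability at least $1/2$, both variables are at most four times these bounds. The fraction in (7) is then at most $32\varepsilon$, and $\hat r_k\le3/4$ for small $\varepsilon$. Hence $1-r_k\ge1/8$.

In each case, summing over $k$ proves the lower bound.

### D.2 Upper bound

Let $C_1$ be a large constant. If $K_\star<C_1$, the bound $R\le\alpha$ suffices. Otherwise set
$$K_j=2^{-j}K_\star/C_1,\qquad q_j=\frac{\alpha K_j^{-a}}{2\zeta(a)},$$
and use the scales $j\ge0$ with $K_j\ge1$. There are $O(\log N)$ of them. Every fact $k\le K_j$ has $p_k\ge2q_j$. The definition of $K_\star$ gives
$$\min\{N,n\}\,q_j\gtrsim(C_12^j)^a,\qquad S\ge C_12^jK_j,\qquad NSq_j^2\gtrsim(C_12^j)^{2a}\beta,\tag{8}$$
with constants independent of $C_1$.

**The learner.** At scale $j$, run $\lceil2a(j+1)\rceil$ copies of the learner of Theorem 1 with threshold $q_j$. Each copy uses its own segment of the stream and its own infinite subsequence of key digits. Its resources are
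$$N_j=\lfloor c2^{-j/2}N\rfloor,\qquad S_j=\lceil c2^{-j/2}S+C\log^3(2N)\rceil.$$
For a small constant $c$, the segments fit into the stream. The total memory is at most $S/2+O(\log^5(2N))\le S$, because $N\ge C_1$ is large and $S\ge\log^6(2N)$.

A scale returns an answer if a strict majority of its copies return that answer. The learner outputs the answer of the largest $j$ that returns one.

**The conditions of Theorem 1.** Let $\mathcal G_j$ be the event that the empirical corpus satisfies
$$k(q_j/2)\le C_2K_j,\qquad T(q_j)\le2\beta+C_2q_jK_j,$$
where $C_2$ depends only on $a$. Since $\sum_{k>K_j}p_k\lesssim q_jK_j$, these bounds hold for the corpus itself when $n=\infty$.

For finite $n$, let $U_j=\sum_{k>K_j}c_k$. By (8) we may assume $nq_j>2$, so junk entries are rarer than $q_j/2$. The empirical corpus then has
$$k(q_j/2)\le K_j+\frac{2U_j}{nq_j},\qquad T(q_j)\le q_jK_j+\frac{U_j+c_0}n.$$
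Chernoff bounds for the binomial variables $U_j$ and $U_j+c_0$ give $\mathbb P(\mathcal G_j^c)\le2e^{-nq_j/3}$. Likewise, each $k\le K_j$ has $\mathbb P(c_k/n<q_j)\le e^{-nq_j/4}$. By (8), both probabilities are $O(2^{-aj})$.

On $\mathcal G_j$, all conditions in (1) hold for $(N_j,S_j,q_j)$ once $C_1$ is large. Exposure and storage follow from the first two bounds in (8). For screening, the third bound covers the term $2\beta$. The term $C_2q_jK_j$ is covered by the first two bounds, because $N_jS_jq_j^2=(N_jq_j)(S_jq_j)$.

**The risk.** Given the corpus, the failure events of Appendix B are independent across copies. On $\mathcal G_j$, each copy has probability at most $0.1$ of violating its guarantee on a given fact. At least half of the copies do so with probability at most $(2/3)^{2a(j+1)}\le2^{-aj}$.

Let $K_j/2<k\le K_j$. Fact $k$ is missed only if scale $j$ fails to return $y_k$, or some scale $j'>j$ returns a wrong answer. Hence
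$$1-r_k\lesssim\sum_{j'\ge j}2^{-aj'}\lesssim2^{-aj}.$$
Counting all facts beyond $K_0$ as errors,
$$R\lesssim\alpha K_0^{1-a}+\sum_j\alpha K_j^{1-a}2^{-aj}\lesssim\alpha K_0^{1-a}\sum_{j\ge0}2^{-j}\lesssim\alpha K_\star^{1-a}.\qquad∎$$

## E Remaining Proofs

**Proof of Corollary 1.** Take $q=\alpha/K$. Then $k(q/2)=K$, $T(q)=\beta$ and $PNSq^2=\alpha PES/K$. Theorem 1 gives the upper bound, and Theorem 2(a,b) gives the lower bound.

If the junk is replaced by at most $K$ repeated items, then $k(q/2)\le2K$ and $T(q)\le Kq$. Screening then follows from exposure and storage. Tagged junk reduces to this case by replacing every junk example with one dummy example drawn from the seed. ∎

**Proof of Corollary 2.** For fixed $\beta\in(0,1)$,
$$K_\star\asymp\min\{S,\ (\Gamma/S)^{1/a},\ n^{1/a},\ \Gamma^{1/(2a)}\}.$$
This has order $\Gamma^{1/(2a)}$ exactly in the stated range. Without junk the last term is absent, and the maximum has order $\Gamma^{1/(a+1)}$. In both cases the optimal $S$ exceeds $\log^6(2N)$ for large $\Gamma$.

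For the last item, take $S\asymp t^{1/u}$ and $N\asymp t^{1/v}$. Theorem 3 gives $t^{-1}\gtrsim t^{-(1/u+1/v)(a-1)/(2a)}$, and we let $t\to\infty$. ∎

**Proof of Proposition 1.** We split the first gradient into signal and embedding interference, as in [BCB+23] and, for finite samples, [VBSW26]. The updated matrix is a positive multiple of
$$\sum_{(x,y)\text{ in the stream}}\big(\mathbf 1_y-\tfrac1A\mathbf 1\big)e(x)^\top,$$
where $\mathbf 1_y$ is the one-hot vector of $y$. Let $n_x$ count the occurrences of key $x$. On query $x_i$, the margin of $y_i$ over another answer is proportional to
$$n_{x_i}+\frac1d\sum_{x\ne x_i}\sigma_xn_x\langle e(x),e(x_i)\rangle,$$
where $\sigma_x\in\{-1,0,1\}$ depends only on the answers.

Put $V=\sum_xn_x^2$. Given the sources and answers, Hoeffding's inequality bounds the probability of a nonpositive margin by $\exp(-dn_{x_i}^2/(2V))$. Moreover,
$$\mathbb EV\le N+KE^2\le2KE^2\Big(1+\frac\beta{\alpha E}\Big).$$
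With probability at least $0.96$, we have $n_{x_i}\ge E/2$ and $V\le50\,\mathbb EV$. On this event, a union bound over answers gives error probability at most $A^{1-C/800}\le0.02$ for large $C$. ∎
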